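# Two Forward Evaluations per Resolvent: A Sharp Threshold for Fixed-Order Methods for Strongly Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** For inclusions 0 ∈ F(x) + B(x) with F strongly monotone and Lipschitz continuous, the Alves–Svaiter variant of Tseng's method evaluates F twice for each resolvent of B. We study whether this ratio can be lowered, for deterministic methods in an infinite-dimensional Hilbert space and large condition numbers. If the order of the calls is fixed in advance, it cannot: the optimal rate per resolvent is attainable, to leading order, if and only if two evaluations per resolvent are allowed. The lower bound already holds for affine variational inequalities on simplices. The hypothesis on the order is essential for affine F: we give a method which chooses the order adaptively and attains the optimal rate with a ratio strictly below two.

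**Keywords** Strongly monotone operators · Tseng's forward-backward method · Lower complexity bounds · Variational inequalities · Adaptivity

**Mathematics Subject Classification** 47H05 · 47J20 · 90C60 · 90C33 · 65K10

## 1 Introduction

Splitting methods for the inclusion 0 ∈ F(x) + B(x) combine evaluations of F with resolvents of B. When F is monotone and Lipschitz continuous, the classical schemes are the extragradient method of Korpelevich [1] and the modified forward-backward method of Tseng [2]. Alves and Svaiter [3] adapted both to the case where F is η-strongly monotone and L-Lipschitz continuous. With κ = L/η large, their variant of Tseng's method reduces the distance to the solution by a factor of about exp(−n/κ), using n resolvents and 2n evaluations of F. They point out that it needs one projection per iteration, against two for the method of Nesterov and Scrimali [4].

The second evaluation can be avoided by reusing earlier ones, as done by Popov [5] and by Malitsky and Tam [6]. In [6], the bound on the stepsize then drops from 1/L to 1/(2L), and Shehu [7] showed that this is sharp for that iteration. Such a result does not exclude a better method with the same calls.

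Lower bounds for whole classes of methods are also known. The order κ log(1/ε) is optimal [8,9], and Park and Ryu [10] found the exact complexity for a single operator accessed through its resolvent. The result closest to ours is due to Shugart and Altschuler [11]: for B = 0, Krylov methods with m evaluations cannot improve on the factor exp(−(4/(3√3) + o(1))m/κ). For such methods, matching [3] therefore requires at least 3√3/4 ≈ 1.299 evaluations per resolvent. We know of no better lower bound on this ratio.

We show that the exact threshold is 2 for deterministic methods whose order of calls is fixed in advance. Query points, stepsizes and output may depend arbitrarily on earlier answers. For κ > 7, in infinite dimension, any such method with m evaluations and n resolvents has worst-case relative error at least

$$\exp\Big(-\frac{n-\frac1{100}\max\{2n-m-2,\,0\}}{\kappa-7}\Big)$$

(Theorem 4.1). The new part is the term involving m, which comes from problems where neither operator alone is responsible for the difficulty. For periodic orders we prove more (Theorem 4.2). The rate of [3] is attainable to leading order exactly when every two consecutive resolvents are separated by at least two evaluations. One short gap in the period cannot be compensated by additional evaluations elsewhere.

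We then show that, for affine F and arbitrary maximal monotone B, the threshold can be crossed by choosing the order during the run (Theorem 5.1). On that class, adaptive order is thus strictly more powerful than every fixed order with the same budget.

Section 2 describes the problems and methods. Section 3 builds hard problems from small matrices. Section 4 proves the threshold, and Section 5 presents the adaptive method.

## 2 Basic Concepts and Notation

Let X be an infinite-dimensional real Hilbert space, and let 0 < η ≤ L and R > 0. We consider the problem

$$0\in F(x)+B(x) \tag{1}$$

under the following assumptions:

A.1) F : X → X is η-strongly monotone and L-Lipschitz continuous;

A.2) B : X ⇉ X is maximal monotone;

A.3) the unique solution x\* of (1) satisfies ‖x₀ − x\*‖ ≤ R for a given x₀.

The problem is *affine* if F is affine. If B = N_C is the normal cone of a closed convex set C, then (1) is a variational inequality and every resolvent of B equals the projection P_C. After translation and scaling, we assume throughout that

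$$x_0=0,\qquad R=1,\qquad L=1,\qquad \eta=1/\kappa .$$

A *forward call* at z returns F(z). A *resolvent call* at (z, λ), with λ > 0, returns (I + λB)⁻¹z. A *method* knows κ, makes at most m forward calls and at most n resolvent calls, and outputs a point x̂. Each call and the output are deterministic functions of the previous answers.

A method has *fixed order* if the sequence of types of its calls does not depend on the problem. This sequence is then a word in the letters F and B, which may depend on κ, m and n.

We write 𝓔 for the supremum of ‖x̂ − x\*‖ over all problems, and 𝓔_aff for the supremum over affine problems. For a family of methods indexed by κ and n, the *rate constant* is

$$\liminf_{\kappa\to\infty}\ \liminf_{n\to\infty}\ \frac{\kappa}{n}\log\frac1{\mathcal E}.$$

The *affine rate constant* is defined with 𝓔_aff in place of 𝓔, and is at least as large.

For every σ ∈ ]0,1[, n iterations of [3, Algorithm 2] have the order (FBF)ⁿ and satisfy, by [3, Proposition 4.1(a)],

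$$\mathcal E\le(1+\sigma/\kappa)^{-n}. \tag{2}$$

With σ = 1 − 1/κ, this gives a rate constant of at least 1.

In Euclidean space, e₁, e₂, … is the standard basis and **1** is the vector of ones. We set V_j = span{e₁, …, e_j} and V₀ = {0}, and denote by Π_j the projection onto V_j. A matrix Y is *Hessenberg* if Y_{ik} = 0 for i > k + 1, so that YV_{j−1} ⊂ V_j.

## 3 Building Hard Problems from Blocks

We first pass from a problem in ℝ^{N+1} to a lower bound for arbitrary methods. This is the resisting-oracle argument of Nemirovsky [12].

**Lemma 3.1** *Let G be an affine operator on ℝ^{N+1} satisfying A.1, and let C be closed and convex. Suppose that ξ solves 0 ∈ G(ξ) + N_C(ξ) and ‖ξ‖ = 1.*

*Given a method, suppose that a nondecreasing counter, initially 0 and never larger than N, is updated according to the types of the calls made so far. Assume that whenever a call takes the counter from j to j′, the corresponding map (G for a forward call, P_C for a resolvent call) sends V_j into V_{j′}. Then 𝓔_aff ≥ |ξ_{N+1}|.*

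*Proof* For a linear isometry U : ℝ^{N+1} → X with columns u_i, put

$$F(z)=UG(U^*z)+\eta(z-UU^*z),\qquad B=N_{UC}.$$

This affine problem satisfies A.1–A.3, with x\* = Uξ and resolvent UP_CU\*.

We choose U while the method runs. When the counter moves from j to j′, choose orthonormal u_{j+1}, …, u_{j′} orthogonal to the earlier columns and to all query points so far, including the current one. At the end, choose the remaining columns orthogonal also to all queries and to x̂.

A query z made when the counter is j then satisfies U\*z ∈ V_j, and its answer depends only on u₁, …, u_{j′}. Hence the answers can be given during the run and agree with the final problem. Since ⟨x̂, u_{N+1}⟩ = 0, we have ‖x̂ − x\*‖ ≥ |ξ_{N+1}|. □

The finite-dimensional problems will be assembled from the following pieces.

**Definition 3.1** Let T be a finite nonempty set of positive integers and ℓ = max T. A *T-block* is a pair (D, Y) of matrices of order ℓ + 1, with D diagonal and Y Hessenberg, such that

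$$Y+Y^{\top}\succeq0,\qquad \begin{pmatrix}D&Y\\Y^{\top}&D\end{pmatrix}\succeq0, \tag{3}$$

$$\mathbf 1^{\top}Y\mathbf 1=0,\qquad \sum_{i>j}(Y\mathbf 1)_i=-1\quad\forall j\in T. \tag{4}$$

Its *cost* is (tr D)/2.

The conditions (3) will give monotonicity and Lipschitz continuity. The elements of T stand for the moments at which a resolvent is called, and (4) will give the variational inequality at the vertex revealed by that call. Describing hard problems by matrix inequalities is in the spirit of Drori and Taylor [13].

**Proposition 3.1** *Let κ > 7. For h = 1, …, ν, let (D_h, Y_h) be a T_h-block of cost c_h ≤ 3, and put ℓ_h = max T_h. Let a_h ≥ 0 be integers with a_h + ℓ_h ≤ a_{h+1} for h < ν and a_ν + ℓ_ν ≤ N. Set S = ⋃_h (a_h + T_h).*

*For every ϑ < 1 there are G, ξ and a simplex C as in the first paragraph of Lemma 3.1 such that:*

*(a) G(V_{j−1}) ⊂ V_j for j = 1, …, N;*

*(b) P_C(V_j) ⊂ V_j for j ∈ S ∪ {0};*

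*(c) ξ_{N+1} ≥ ϑ exp(−(c₁ + ⋯ + c_ν)/(κ − 7)).*

*Proof* Pad D_h and Y_h with zeros to order N + 1, so that they occupy the indices a_h + 1, …, a_h + ℓ_h + 1. Let D₀ = diag(ζ, …, ζ, 1 − Nζ) with ζ > 0 small. Define

$$\varepsilon=\frac1{\kappa-1}=\frac{\eta}{1-\eta},\qquad M_{\nu+1}=1,\qquad M_h=\frac{M_{h+1}}{1-2\varepsilon c_h},$$

$$D=D_0+\varepsilon\sum_{h=1}^{\nu}M_hD_h,\qquad Y=\varepsilon\sum_{h=1}^{\nu}M_hY_h .$$

Since εM_h tr D_h = M_h − M_{h+1}, we have tr D = M₁. Put

$$A=\eta I+(1-\eta)D^{-1/2}YD^{-1/2},\qquad \xi=M_1^{-1/2}D^{1/2}\mathbf 1 .$$

Then ‖ξ‖ = 1 and all coordinates of ξ are positive. The pair (D, Y) satisfies (3), so A + Aᵀ ⪰ 2ηI and ‖A‖ ≤ 1. Moreover, A is Hessenberg.

Let j ∈ a_h + T_h. The blocks before the h-th occupy only indices ≤ j, and those after it occupy only indices > j. Therefore Σ_{i>j} D_{ii} ≤ M_h, and (4) gives

$$M_1\langle A\xi,\xi-\Pi_j\xi\rangle=\eta\sum_{i>j}D_{ii}-(1-\eta)\varepsilon M_h\le0. \tag{5}$$

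Now define

$$G(z)=Az-\frac{\langle A\xi,\xi\rangle}{\xi_1}\,e_1,\qquad C=\operatorname{conv}\big(\{0,\xi\}\cup\{\Pi_j\xi: j\in S\}\big).$$

By (5) and ⟨G(ξ), ξ⟩ = 0, we have ⟨G(ξ), z − ξ⟩ ≥ 0 at every vertex z of C. Hence ξ solves the variational inequality.

Item (a) holds because A is Hessenberg. For j ∈ S ∪ {0}, we have Π_jC ⊂ C, and applying Π_j does not increase the distance to a point of V_j. Uniqueness of the projection then gives (b). Finally, ξ²_{N+1} ≥ (1 − Nζ)/M₁ and

$$\log M_1\le\sum_h\frac{2\varepsilon c_h}{1-6\varepsilon}=\frac{2\sum_h c_h}{\kappa-7},$$

which proves (c) for small ζ. □

For a word w with m letters F, let S(w) be the set of j ∈ {1, …, m} such that some letter B is preceded by exactly j letters F.

**Corollary 3.1** *If the hypotheses of Proposition 3.1 hold with N = m and S = S(w), then every method with order w satisfies 𝓔_aff ≥ exp(−(c₁ + ⋯ + c_ν)/(κ − 7)).*

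*Proof* Use Lemma 3.1, with the number of forward calls made so far as the counter, and let ϑ → 1. □

## 4 The Threshold for Methods with Fixed Order

A single resolvent corresponds to a block of cost 1. The key fact is that three resolvents, the first two of which are separated by only one evaluation, correspond to a block of cost less than 3. We begin with the two shortest such patterns.

**Lemma 4.1** *There exist a {1}-block of cost 1, a {1,2,3}-block of cost 2.8 and a {1,2,4}-block of cost 2.98.*

*Proof* For T = {1}, take D = I and Y = e₁e₂ᵀ − e₂e₁ᵀ.

For T = {1,2,3}, divide the following pair by 10:

$$D=\operatorname{diag}(9,19,19,9),\qquad Y=\begin{pmatrix}1&7&2&0\\-11&5&4&2\\0&-12&5&7\\0&0&-11&1\end{pmatrix}.$$

Here Y**1** = (10, 0, 0, −10)ᵀ, which gives (4) after the division. Also Y + Yᵀ = 2vvᵀ + 2v′v′ᵀ, with v = (1, −2, 1, 0)ᵀ and v′ = (0, 1, −2, 1)ᵀ. The second condition in (3) follows from the Schur complement

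$$171\,(D-Y^{\top}D^{-1}Y)=\begin{pmatrix}431&362&358&198\\362&797&94&666\\358&94&505&-178\\198&666&-178&1043\end{pmatrix},$$

whose pivots in Gaussian elimination exceed 430, 492, 120 and 299. The cost is 56/20.

For T = {1,2,4}, divide the following pair by 100:

$$D=\operatorname{diag}(98,\ 196.6,\ 98,\ 101.7,\ 101.7),\qquad Y=\begin{pmatrix}5&93&4&2&-4\\-105&9&90&0&6\\0&-102&8&2&-4\\0&0&-6&1&101\\0&0&0&-101&1\end{pmatrix}.$$

Here Y**1** = (100, 0, −96, 96, −100)ᵀ, which gives (4). Also Y + Yᵀ = vvᵀ + v′v′ᵀ, with v = (1, −3, 4, −1, −1)ᵀ and v′ = (3, −3, 0, 1, −1)ᵀ. The rational matrix D − YᵀD⁻¹Y, displayed to four decimals, is

$$\begin{pmatrix}41.6666&0.0618&47.8631&-0.1020&3.4086\\0.0618&1.7696&0.4106&0.1837&-0.6420\\47.8631&0.4106&55.6293&-0.1859&3.7018\\-0.1020&0.1837&-0.1859&1.3037&0.1633\\3.4086&-0.6420&3.7018&0.1633&0.8757\end{pmatrix}.$$

Its pivots exceed 41, 1.7, 0.58, 1.2 and 0.30, so it is positive definite. The cost is 596/200. □

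Item (a) of the next theorem is a benchmark of the same kind as the bounds in [8–10]. Item (b) is our main lower bound.

**Theorem 4.1** *Let κ > 7, and consider a method with at most m forward calls and at most n resolvent calls. Then:*

*(a) whatever its order, 𝓔_aff ≥ exp(−(n + 1)/(κ − 7));*

*(b) if it has fixed order,*

$$\mathcal E_{\rm aff}\ge\exp\Big(-\frac{n-\frac1{100}\max\{2n-m-2,\,0\}}{\kappa-7}\Big).$$

*Both bounds hold with the supremum restricted to affine variational inequalities on simplices.*

*Proof* (a) Apply Proposition 3.1 with N = 2n + 2 and n + 1 copies of the {1}-block, placed at a_h = 2h − 2. Then S = {1, 3, …, 2n + 1}, and the matrix A is block diagonal. Thus G(V_{2k}) ⊂ V_{2k} for 1 ≤ k ≤ n + 1, and P_C(V_{2k}) ⊂ V_{2k+1} for k ≤ n. After each call, set the counter to 2k + 2, where k is the number of resolvent calls made so far. Lemma 3.1 gives the bound.

(b) The numerator equals min{n, (98n + m + 2)/100}, which is nondecreasing in m and n. We may therefore assume that the order w has exactly m letters F. Write the indicator sequence of S(w), followed by zeros, and cut it from the left into pieces of the forms

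$$0,\qquad 10,\qquad 1100,\qquad 1101,\qquad 111,$$

stopping when position m is covered. Every infinite binary sequence begins with exactly one of these pieces. Their total length is at most m + 2.

Assign one {1}-block to each piece 10 and two to each piece 1100. Assign the {1,2,4}-block to each piece 1101 and the {1,2,3}-block to each piece 111. The five pieces then cost 0, 1, 2, 2.98 and 2.8.

In each case, a piece of length l containing k ones costs at most min{k, (98k + l)/100}. Since |S(w)| ≤ n, the total cost is at most min{n, (98n + m + 2)/100}. Apply Corollary 3.1. □

Together with (2), this locates the threshold.

**Corollary 4.1** *No family of methods has affine rate constant larger than 1. A fixed-order family with m ≤ μn + O(1), where μ < 2, has affine rate constant at most 1 − (2 − μ)/100. The method of [3], which has fixed order and m = 2n, has rate constant 1.*

To treat individual periodic orders, we need the same strict inequality with the third resolvent arbitrarily far away.

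**Lemma 4.2** *For every ℓ ≥ 3 there exists a {1,2,ℓ}-block of cost less than 3.*

*Proof* Let T = {1,2,ℓ} and f_j = e_{j+1} − e_j. Consider the convex family of matrices

$$Y=\sum_{j=1}^{\ell}\phi_j(e_je_{j+1}^{\top}-e_{j+1}e_j^{\top})+\sum_{1\le j\le k\le\ell}W_{jk}f_jf_k^{\top},$$

where φ_j = 1 for j ∈ T, the other φ_j are arbitrary, and W is upper triangular with W + Wᵀ ⪰ 0. Each such Y is Hessenberg and satisfies (4) and Y + Yᵀ ⪰ 0.

Let 𝒵 be the compact convex set of Gram matrices of vectors p_i, r_i (1 ≤ i ≤ ℓ + 1) with ‖p_i‖² + ‖r_i‖² = 2. Two dual semidefinite programs that are both strictly feasible have equal, attained values [14]. Hence the least trace of a diagonal D satisfying (3) is

$$\max_{\mathcal Z}\Big(-\sum_{i,k}Y_{ik}\langle r_i,p_k\rangle\Big)=\max_{\mathcal Z}\Big(\sum_j\phi_jb_j+\tfrac12\langle W+W^{\top},K\rangle\Big),$$

where K is symmetric and

$$b_j=\langle r_{j+1},p_j\rangle-\langle r_j,p_{j+1}\rangle,\qquad K_{jk}=-\langle r_{j+1}-r_j,\ p_{k+1}-p_k\rangle\quad(j\le k).$$

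Suppose that this value is at least 6 for all (φ, W). The function is affine in each argument and 𝒵 is compact, so the infimum and the maximum can be exchanged [15]. Thus one element of 𝒵 gives a value of at least 6 for all (φ, W). It must satisfy

$$b_j=0\ \ (j\notin T),\qquad K\succeq0,\qquad b_1+b_2+b_\ell\ge6 .$$

Since 2 − b_j = ½‖r_{j+1} − p_j‖² + ½‖p_{j+1} + r_j‖², it follows that

$$(p_{j+1},r_{j+1})=(-r_j,p_j)\quad\forall j\in T. \tag{6}$$

Write (p₁, r₁) = (p, r). Then (p₂, r₂) = (−r, p) and (p₃, r₃) = (−p, −r), so

$$K_{11}=\|p\|^2-\|r\|^2=-K_{22},\qquad K_{12}=\|p-r\|^2 .$$

As K ⪰ 0, its first two rows vanish. Hence r = p and ‖p‖ = 1. For k ≥ 2 we obtain 0 = K_{2k} = 2⟨p, p_{k+1} − p_k⟩, and so

$$\langle p,p_k\rangle=-1\qquad(2\le k\le\ell+1). \tag{7}$$

We claim that p_k = r_k = −p for 3 ≤ k ≤ ℓ. This holds for k = 3. If it holds for some k < ℓ, then b_k = 0 and (7) give ⟨p, r_{k+1}⟩ = ⟨p, p_{k+1}⟩ = −1. Because ‖p_{k+1}‖² + ‖r_{k+1}‖² = 2, both vectors equal −p, which proves the claim.

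Now (6) with j = ℓ gives p_{ℓ+1} = p, contradicting (7). □

**Theorem 4.2** *Let w be a word containing n_w ≥ 1 letters B. Consider methods with order w^k, so that n = kn_w.*

*(a) If every two consecutive letters B of the infinite word www… are separated by at least two letters F, then some family of such methods has rate constant 1.*

*(b) Otherwise there is δ_w > 0, depending only on w, such that every such method satisfies*

$$\mathcal E_{\rm aff}\ge\exp\Big(-\frac{n-\delta_w(k-3)}{\kappa-7}\Big)\qquad\forall\kappa>7 .$$

*In particular, the affine rate constant is at most 1 − δ_w/n_w.*

*Proof* (a) Each letter B, except possibly the first and the last, lies in its own copy of FBF, and these copies are disjoint. Run n − 2 iterations of the method of [3], ignore the other calls, and use (2).

(b) If two letters B of www… are adjacent, then |S(w^k)| ≤ n − (k − 1). Corollary 3.1 with {1}-blocks gives the bound with δ_w = 1.

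Otherwise, some two consecutive letters B are separated by exactly one F. Together with the next B, they produce a translate of {1,2,ℓ} for some ℓ ≥ 3. This triple meets at most three periods. Starting in the periods 2, 5, 8, …, we find at least (k − 3)/3 disjoint triples of consecutive elements of S(w^k) with this form.

Assign to each triple the block of Lemma 4.2, of cost c < 3, and use {1}-blocks for the remaining elements. Corollary 3.1 gives the bound with δ_w = (3 − c)/3. □

Item (b) covers the orders of the methods in [1,5,6], whatever coefficients and memory are used. It also covers a word such as F¹⁰⁰BFB, which has more than fifty evaluations per resolvent.

## 5 A Variant of Tseng's Method with Adaptive Order

In this section F(x) = Ax + b is affine, and B is an arbitrary maximal monotone operator. We show that Theorem 4.1(b) fails if the order may depend on the answers.

For x, g ∈ X, let Step(x, g) be the pair (y, x⁺) given by

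$$y=(I+B)^{-1}(x-g),\qquad x^+=y+g-F(y).$$

With g = F(x), this is a step of Tseng's method. Our method sometimes replaces F(x) by a prediction formed from earlier values, an idea that goes back to [5,6]. The possible damage is bounded by an observable number θ. When θ is small, the method saves one evaluation and pays from a reserve τ. When θ is large, it makes two slightly corrected Tseng steps which increase the reserve. Step 4 is the convex combination introduced in [3].

> **Algorithm 1: A variant of Tseng's method with adaptive order**
>
> (0) Let z₀ = 0, τ₀ = 1 and t = 1/100; set k = 0;
>
> (1) set x₁ = z_k and compute
> $$(y_1,x_2)=\mathrm{Step}(x_1,F(x_1)),\qquad d=x_1-y_1,\qquad \theta=2\langle F(x_1)-F(y_1),d\rangle;$$
>
> (2) (*short cycle*) if 4θ ≤ τ_k, set q = 2 and τ′ = τ_k/2, and compute
> $$(y_2,x_3)=\mathrm{Step}(x_2,F(y_1)-d);$$
>
> (3) (*long cycle*) otherwise set q = 3, τ′ = (1 + t³/4)τ_k and r = F(x₂) − F(y₁) + d, and compute
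> $$(y_2,x_3)=\mathrm{Step}(x_2,F(x_2)-t^2r),\qquad (y_3,x_4)=\mathrm{Step}(x_3,F(x_3)+t^3r);$$
>
> (4) set
> $$z_{k+1}=\frac{x_{q+1}+2\eta(y_1+\dots+y_q)}{1+2q\eta},\qquad \tau_{k+1}=\frac{\tau'}{1+2q\eta},$$
> let k ← k + 1 and go to step 1.
>
> **end**

Counting step 1, a short cycle makes three forward and two resolvent calls. A long cycle makes six forward and three resolvent calls.

The analysis uses the symmetric bilinear forms

$$\alpha(u,v)=\langle Au,v\rangle+\langle u,Av\rangle,\qquad \beta(u,v)=\langle u,v\rangle-\langle Au,Av\rangle .$$

We write α(u) = α(u,u) and β(u) = β(u,u). By A.1, 2η‖u‖² ≤ α(u) ≤ 2‖u‖² and β(u) ≥ 0, so both forms satisfy the Cauchy–Schwarz inequality. Note that θ = α(d).

**Lemma 5.1** *For all u, v ∈ X,*

$$\langle Au,(I+A^2)v\rangle=\alpha(u,v)-\beta(u,Av), \tag{8}$$

$$2\alpha(u,Au)=\|(I+A^2)u\|^2+\beta(Au)-\beta(u), \tag{9}$$

$$\alpha(Au)\le6\big(\alpha(u)+\beta(u)\big). \tag{10}$$

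*Proof* Expanding the definitions gives (8), (9) and α(Au) = α(u) − 2β(u, Au). The last two identities imply

$$\begin{aligned}\alpha(Au)+\beta(Au)&\le\alpha(u)+\beta(u)+2\alpha(u,Au)-2\beta(u,Au)\\&\le3\big(\alpha(u)+\beta(u)\big)+\tfrac12\big(\alpha(Au)+\beta(Au)\big),\end{aligned}$$

and (10) follows. □

**Lemma 5.2** *In every cycle,*

$$(1+2q\eta)\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2+\begin{cases}2\theta&\text{if the cycle is short,}\\-t^3\theta&\text{if it is long.}\end{cases}$$

*Proof* If (y, x⁺) = Step(x, g), then x − x⁺ ∈ F(y) + B(y). Monotonicity of B gives 2⟨x − x⁺, y − x\*⟩ ≥ α(y − x\*), and hence

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\alpha(y-x^*)+\|x^+-y\|^2-\|x-y\|^2. \tag{11}$$

Put d_i = x_i − y_i, Δ_i = y_{i+1} − y_i and ȳ = (y₁ + ⋯ + y_q)/q. We have

$$\sum_{i=1}^q\alpha(y_i-x^*)=q\,\alpha(\bar y-x^*)+\frac1q\sum_{i<j}\alpha(y_j-y_i).$$

Sum (11) over the cycle, and use α(ȳ − x\*) ≥ 2η‖ȳ − x\*‖² and convexity of ‖·‖². This yields (1 + 2qη)‖z_{k+1} − x\*‖² ≤ ‖z_k − x\*‖² + Γ, where

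$$\Gamma=\sum_{i=1}^q\big(\|x_{i+1}-y_i\|^2-\|d_i\|^2\big)-\frac1q\sum_{i=1}^{q-1}\alpha(\Delta_i).$$

In both kinds of cycle, d₁ = d, x₂ − y₁ = Ad and d₂ = Ad − Δ₁.

In a short cycle, x₃ − y₂ = −d − AΔ₁. Therefore

$$\Gamma=2\alpha(d,\Delta_1)-\beta(\Delta_1)-\tfrac12\alpha(\Delta_1)\le2\alpha(d)=2\theta .$$

In a long cycle, r = (I + A²)d, x₃ − y₂ = Ad₂ − t²r and x₄ − y₃ = Ad₃ + t³r. Define P, Q, s ≥ 0 by

$$P^2=\alpha(\Delta_1)+\alpha(\Delta_2)+\sum_{i=1}^3\beta(d_i),\qquad Q^2=\|r\|^2+\beta(Ad),\qquad s^2=\theta .$$

Then

$$\Gamma\le-\tfrac13P^2-2t^2\langle Ad_2,r\rangle+2t^3\langle Ad_3,r\rangle+2t^4Q^2. \tag{12}$$

By (8) and (9),

$$2\langle Ad_2,r\rangle=2\alpha(Ad,d)-2\alpha(\Delta_1,d)-2\beta(d_2,Ad)\ge Q^2-P^2-2Ps-2PQ. \tag{13}$$

Next, d₃ = −d + (1 − t²)r − AΔ₁ − Δ₂. Since Δ₁ = Ad − d₂, we have β(Δ₁) ≤ (P + Q)². Thus (10) gives α(AΔ₁) ≤ 12(P + Q)². Also α(r) ≤ 2Q². Using (8) again,

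$$\begin{aligned}\langle Ad_3,r\rangle&=\alpha(d_3,d)-\beta(d_3,Ad)\\&\le-s^2+s\big(\sqrt2\,Q+\sqrt{12}\,(P+Q)+P\big)+PQ\\&\le-s^2+5s(P+Q)+PQ .\end{aligned}\tag{14}$$

Insert (13) and (14) into (12), and write Q̂ = tQ and ŝ = t^{3/2}s. With t = 1/100, we get

$$\Gamma\le-\big(\tfrac13-10^{-4}\big)P^2-\big(1-2\cdot10^{-4}\big)\hat Q^2-2\hat s^2+0.21\,P\hat s+0.0202\,P\hat Q+\hat s\hat Q .$$

Bounding each product of two variables by half the sum of their squares gives Γ ≤ −ŝ² = −t³θ. □

**Theorem 5.1** *Let F be affine, let A.1–A.3 hold, and let n ≥ 2. Stop Algorithm 1 at the first z_k for which fewer than three of n available resolvent calls remain. Then it makes at most (2 − 10⁻⁷)n + 1 forward calls, and*

$$\|z_k-x^*\|\le\sqrt2\,\exp\Big(-\frac{n-2}{\kappa+6}\Big).$$

*Proof* In a short cycle, 2θ + τ′ ≤ τ_k. In a long cycle θ > τ_k/4, so −t³θ + τ′ ≤ τ_k. By Lemma 5.2, every cycle therefore satisfies

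$$(1+2q\eta)\big(\|z_{k+1}-x^*\|^2+\tau_{k+1}\big)\le\|z_k-x^*\|^2+\tau_k .$$

Suppose that the run consists of N_s short and N_l long cycles. It makes n′ = 2N_s + 3N_l resolvent calls, where n − 2 ≤ n′ ≤ n, and 2n′ − N_s forward calls. With Λ = (1 + 4η)^{N_s}(1 + 6η)^{N_l}, we have

$$\|z_k-x^*\|^2+\tau_k\le\frac2\Lambda,\qquad \tau_k=\frac{2^{-N_s}(1+t^3/4)^{N_l}}{\Lambda}. \tag{15}$$

The inequality log(1 + x) ≥ x/(1 + x) gives log Λ ≥ 2n′/(κ + 6), which proves the error bound.

It also follows from (15) that (1 + t³/4)^{N_l} ≤ 2^{N_s+1}. Hence N_l ≤ 3·10⁶(N_s + 1), and so n′ ≤ 10⁷(N_s + 1). The number of forward calls is at most 2n′ − 10⁻⁷n′ + 1 ≤ (2 − 10⁻⁷)n + 1. □

**Corollary 5.1** *With the budget m ≤ (2 − 10⁻⁷)n + 1, Algorithm 1 has the optimal affine rate constant 1, whereas every fixed-order family has affine rate constant at most 1 − 10⁻⁹.*

*Proof* Combine Theorem 5.1 and Corollary 4.1. □

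## 6 Conclusions

Among deterministic methods with a fixed order of calls in infinite dimension, the variant of Tseng's method in [3] lies exactly at a threshold. To leading order in the condition number, additional evaluations cannot improve its rate per resolvent, and omitting any fixed fraction of its evaluations makes that rate strictly worse. Periodic orders attain the same rate precisely when they place at least two evaluations between every two consecutive resolvents. For affine operators, choosing the order adaptively preserves the optimal rate with a smaller ratio.

The threshold 2 is sharp, but the constants 1/100 and 10⁻⁷, which measure the loss and the saving, have not been optimized. We have not determined the smallest ratio for adaptive order on affine problems. Whether adaptive order can go below two for nonlinear F also remains open.
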